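# Reverse $\mathcal H$-Consistency Bounds for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong recently bounded the regret of a pairwise ranking loss by that of the classification loss built from the same margin function. To our knowledge, a bound in the opposite direction was available only for the exponential loss. Does a good ranker, given one intercept, also solve the classification problem, and at what price? We show that the price is set by the *break-even error* $\rho$, the smallest common value that the probabilities of a false positive and of a false negative can take. For every margin function in their calibrated family, the classification regret with the best intercept is at most $1/(2\rho)$ times the ranking regret. For the logistic loss, and every other Lipschitz member of the family, this constant is optimal for each non-atomic distribution. We also determine the optimal constants, in both directions, between logistic regression and the softmax ranking loss with any number of negatives. Finally, we prove a sharp distribution-free Pinsker inequality for pairwise losses. It improves the exponent in the known classification guarantees for RankBoost and RankNet from $1/4$ to the optimal $1/2$.

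## 1. Introduction

A scoring function can be learned from binary labels in two ways. Logistic regression and AdaBoost apply a margin function to each example. RankNet (Burges et al., 2005) and RankBoost apply the same functions to differences of scores. To transfer a guarantee from one method to the other, we need an inequality between their regrets. $\mathcal H$-consistency bounds (Awasthi et al., 2022) are inequalities of this kind.

Mao et al. (2025) identified a family of margin functions for which the classification loss is calibrated with respect to the ranking loss. For the exponential and logistic members, they bounded the ranking regret by the classification regret.

Can these bounds be reversed? A ranking loss does not change when a constant is added to the scores, so we must allow an intercept. For the exponential loss, the pairwise risk is a product of two pointwise integrals, and Gao and Zhou (2015) gave a reverse bound in that case. The logistic risk does not factorize. Comparing curvatures is also insufficient, because the curvature vanishes as the scores grow.

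We answer the question for the whole family, with no bound on the scores. For the logistic loss, if $p$ is the probability of the positive class, the answer is

$$
2\rho\ \le\ \frac{\text{ranking regret}}{\text{classification regret with the best intercept}}\ \le\ 2\max\{p,1-p\}.
$$

Neither side can be improved for any non-atomic distribution. The left constant lies between the Bayes error and twice the Bayes error, so it is label noise that makes the reverse bound possible.

Section 3 presents our main tool, a maximum principle. Section 4 applies it to pairwise losses and shows that the resulting constant is optimal. Section 5 treats the softmax loss with $K$ negatives. Section 6 gives two bounds that remain informative without noise. Related work is reviewed in Appendix A, and Appendix F covers estimation of the intercept from a sample.

## 2. Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$, with marginal $\mu$ and class-conditional distributions $\mathcal D_\pm$. Write $\eta(x)=\mathbb P(Y=+1\mid X=x)$ and $p=\mathbb E[\eta]$, and assume $0<p<1$. We call $\mathcal D$ non-atomic if $\mu$ is. A hypothesis is a measurable function $h\colon\mathcal X\to\mathbb R$, and $\sigma(t)=1/(1+e^{-t})$.

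**Losses.** A function $\Phi\colon\mathbb R\to\mathbb R_+$ defines a classification loss and a ranking loss,

$$
\ell_\Phi(h,x,y)=\Phi(yh(x)),\qquad
\mathsf L_\Phi(h,x,x',y,y')=\Phi\Big(\tfrac{(y-y')(h(x)-h(x'))}{2}\Big)1_{y\ne y'} .
$$

The latter is evaluated on two independent examples. We call $\Phi$ *admissible* if it is convex and differentiable, $\Phi'<0$, and $\Phi'(t)/\Phi'(-t)=e^{-\nu t}$ for some $\nu>0$. This is the family of Mao et al. (2025, Section 6.1).

After rescaling the scores and subtracting a constant, we take $\nu=1$ and $\inf\Phi=0$. We write $\psi(t)=-\Phi'(-t)$. Examples are:

- the logistic loss $\Phi_{\log}(t)=\log(1+e^{-t})$, for which $\psi=\sigma$;
- the exponential loss $e^{-t/2}$;
- the MadaBoost loss (Domingo and Watanabe, 2000), for which $\psi(t)=\min\{1,e^t\}$.

**Regrets.** For a loss and a hypothesis set $\mathcal H$, let $\mathcal E(h)$ be the expected loss and $\mathcal E^*(\mathcal H)$ its infimum over $\mathcal H$. Let $\mathcal C^*(\mathcal H,\cdot)$ be the infimum over $\mathcal H$ of the expected loss given the inputs. The minimizability gap is $\mathcal M(\mathcal H)=\mathcal E^*(\mathcal H)-\mathbb E[\mathcal C^*(\mathcal H,\cdot)]$. With $\mathcal H_{\rm all}$ the set of all hypotheses, define

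$$
\mathsf D(h)=\mathcal E(h)-\mathbb E[\mathcal C^*(\mathcal H_{\rm all},\cdot)],\qquad
\mathsf D^\circ(h)=\inf_{b\in\mathbb R}\mathsf D(h+b).
$$

Subscripts indicate the loss. For admissible $\Phi$, the regret $\mathsf D$ is the usual excess error (Appendix B.1). Regrets may be infinite, and we set $0\cdot\infty=0$.

Call $\mathcal H$ *$k$-complete* if it contains $0$, is closed under adding constants, and interpolates arbitrary values on $\{x_1,\dots,x_k\}$ for $\mu^k$-almost every tuple. For example, affine functions on $\mathbb R^n$ are $2$-complete for every $\mu$. For a $k$-complete set and a loss involving at most $k$ inputs,

$$
\mathsf D(h)=\mathcal E(h)-\mathcal E^*(\mathcal H)+\mathcal M(\mathcal H). \tag{1}
$$

Inequalities between our regrets are therefore $\mathcal H$-consistency bounds for these sets.

**Centering.** Let $\bar h$ be the unique shift $h+b$ satisfying $\mathbb E[\sigma(\bar h)]=p$. For the logistic loss, $b\mapsto\mathsf D_{\ell_\Phi}(h+b)$ is either identically infinite or convex with derivative $\mathbb E[\sigma(h+b)]-p$. For that loss, therefore, $\mathsf D^\circ_{\ell_\Phi}(h)=\mathsf D_{\ell_\Phi}(\bar h)$.

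**Break-even error.** For a randomized classifier $\phi\colon\mathcal X\to[0,1]$, put $\mathrm{FP}(\phi)=\mathbb E[(1-\eta)\phi]$ and $\mathrm{FN}(\phi)=\mathbb E[\eta(1-\phi)]$. Their difference is $\mathbb E[\phi]-p$. Define

$$
\rho=\inf_\phi\max\{\mathrm{FP}(\phi),\mathrm{FN}(\phi)\}.
$$

The following is a form of the Neyman–Pearson lemma, proved in Appendix B.1.

**Lemma 1.** *We have $\rho=\max_{c\in[0,1]}\mathbb E\min\{c(1-\eta),(1-c)\eta\}$. Some $\phi$ satisfies $\mathrm{FP}(\phi)=\mathrm{FN}(\phi)=\rho$, and it can be taken to be an indicator if $\mathcal D$ is non-atomic. Moreover, $\rho\le p(1-p)$ and $\rho\le\mathbb E\min\{\eta,1-\eta\}\le2\rho$.*

## 3. Tools for reverse $\mathcal H$-consistency bounds

The standard route to an $\mathcal H$-consistency bound is to compare conditional regrets and integrate. It is not directly available here, since the best intercept depends on the whole distribution. We instead compare derivatives at a point where the score deviates most from the log-odds.

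By the *finite setting* we mean that $\mathcal X$ is finite, $\mu(x)>0$ and $0<\eta(x)<1$. There we write $\theta=\log\frac{\eta}{1-\eta}$.

**Theorem 2 (Maximum principle).** *Consider the finite setting, with $\Phi$ admissible and $\kappa>0$. Let $F\colon\mathbb R^{\mathcal X}\to\mathbb R_+$ be differentiable and invariant under adding constants. Suppose that for every $h$ with $\mathsf D_{\ell_\Phi}(h)=\mathsf D^\circ_{\ell_\Phi}(h)$ there are finitely many triples $(\alpha_j,\beta_j,z_j)$, with $\alpha_j,\beta_j>0$, such that:*

1. *For all $x$,*
$$\frac{\partial F}{\partial h(x)}=\mu(x)\sum_j\big[\alpha_j(1-\eta(x))\psi(h(x)-z_j)-\beta_j\eta(x)\psi(z_j-h(x))\big].$$
2. *For all $j$, $\ \min(h-\theta)\le z_j-\log(\alpha_j/\beta_j)\le\max(h-\theta)$.*
3. *At least one of $A=\sum_j\alpha_j\min\{1,e^{-z_j}\}$ and $B=\sum_j\beta_j\min\{1,e^{z_j}\}$ is at least $\kappa$.*

*Then $\kappa\,\mathsf D^\circ_{\ell_\Phi}(h)\le F(h)$ for all $h$.*

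Condition 1 says that $x$ is compared with reference items of score $z_j$, positive mass $\alpha_j$ and negative mass $\beta_j$. The sums $A$ and $B$ are soft counts of false negatives and false positives among these items. Only the larger count matters, because the proof can choose between lowering the most overestimated score and raising the most underestimated one. This choice is what gives optimal constants.

The next lemma removes the restriction to the finite setting.

**Lemma 3.** *Let $\Phi$ be admissible and let $r\colon([0,1]\times\mathbb R)^k\to\mathbb R_+$ be continuous. Put $F(h)=\mathbb E\big[r\big((\eta(x_i),h(x_i))_{i\le k}\big)\big]$, with $x_i$ drawn independently from $\mu$. Let $\kappa(p,\rho)\ge0$ be continuous. If $\kappa(p,\rho)\mathsf D^\circ_{\ell_\Phi}\le F$ for every distribution in the finite setting, then the same holds for every distribution.*

Both results are proved in Appendix B.

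## 4. Pairwise ranking

### 4.1 Reverse bound

**Theorem 4 (Reverse bound).** *For every admissible $\Phi$, every distribution and every $h$,*

$$
2\rho\,\mathsf D^\circ_{\ell_\Phi}(h)\le\mathsf D_{\mathsf L_\Phi}(h).
$$

*In particular, if $\rho>0$ and $\mathcal H$ is $2$-complete, every $h\in\mathcal H$ satisfies*

$$
\inf_b\mathcal E_{\ell_\Phi}(h+b)-\mathcal E^*_{\ell_\Phi}(\mathcal H)+\mathcal M_{\ell_\Phi}(\mathcal H)
\le\frac{\mathcal E_{\mathsf L_\Phi}(h)-\mathcal E^*_{\mathsf L_\Phi}(\mathcal H)+\mathcal M_{\mathsf L_\Phi}(\mathcal H)}{2\rho}.
$$

The proof, in Appendix C.1, takes the second member of the pair as the reference item. The constant is the same for every admissible $\Phi$.

Some condition on $\Phi$ is needed. Consider the hinge loss on two points with $1>\eta(x)>\eta(x')>1/2$. Scores with $h(x)-h(x')=1$ have zero ranking regret. No shift makes them optimal for classification, which requires $h(x)=h(x')=1$.

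### 4.2 Optimality

**Theorem 5 (Optimality for each distribution).** *Let $\Phi$ be admissible and Lipschitz, and let $\mathcal D$ be any non-atomic distribution. There are bounded hypotheses $h_n$ such that*

$$
\mathsf D^\circ_{\ell_\Phi}(h_n)\to\infty,\qquad
\frac{\mathsf D_{\mathsf L_\Phi}(h_n)}{\mathsf D^\circ_{\ell_\Phi}(h_n)}\to2\rho .
$$

*If $\rho=0$, they can be chosen with $\mathsf D_{\mathsf L_\Phi}(h_n)\to0$.*

The proof is in Appendix C.2. For $\rho>0$, the worst hypotheses are overconfident versions of the break-even classifier.

For deterministic labels, the theorem excludes every bound $\mathsf D^\circ_{\ell_\Phi}\le\Gamma(\mathsf D_{\mathsf L_\Phi})$ with $\Gamma$ finite and non-decreasing. This separates the logistic loss from the exponential loss, for which $\Gamma(t)=\sqrt{2t}$ always works (Gao and Zhou, 2015).

## 5. Ranking against several negatives

Draw $x_0\sim\mathcal D_+$ and $x_1,\dots,x_K\sim\mathcal D_-$ independently. The softmax ranking loss, also called ranking NCE or InfoNCE (Ma and Collins, 2018; van den Oord et al., 2018), has error

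$$
\mathcal E_K(h)=\mathbb E\log\Big(1+\sum_{j=1}^Ke^{h(x_j)-h(x_0)}\Big).
$$

To express its regret, draw $x_0,\dots,x_K$ from $\mu$ instead, and put

$$
w_i=\eta(x_i)\prod_{j\ne i}(1-\eta(x_j)),\quad W=\sum_iw_i,\quad
\pi_i=\frac{e^{h(x_i)}}{\sum_je^{h(x_j)}},\quad Z=p(1-p)^K .
$$

By symmetry, $\mathcal E_K(h)=\mathbb E[-\sum_iw_i\log\pi_i]/((K+1)Z)$. Subtracting the infimum for each tuple gives

$$
\mathsf D_K(h)=\frac1{(K+1)Z}\,\mathbb E\Big[\sum_iw_i\log\frac{w_i}{W\pi_i}\Big], \tag{2}
$$

where terms with $w_i=0$ vanish.

**Theorem 6 (Softmax loss and logistic regression).** *Let $\Phi=\Phi_{\log}$. For every distribution, every $K\ge1$ and every $h$,*

$$
\frac1p\Big[1-\Big(1-\frac{\rho}{1-p}\Big)^K\Big]\mathsf D^\circ_{\ell_\Phi}(h)
\ \le\ \mathsf D_K(h)\ \le\
\max\Big\{\frac1p,\frac K{1-p}\Big\}\mathsf D^\circ_{\ell_\Phi}(h).
$$

*Both constants are optimal for each non-atomic distribution and each $K$.*

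The proof, in Appendix D, treats an entire list of $K$ competitors as one reference item.

When $p=1/(K+1)$, the quantity $\mathsf D_{\rm bin}=(K+1)\mathsf D^\circ_{\ell_\Phi}$ is the regret of binary noise-contrastive estimation (Gutmann and Hyvärinen, 2012) with a fitted bias, on the same lists. Let $\tau=\rho/p$ be the fraction of positives missed at break-even. Then

$$
(1-e^{-\tau})\,\mathsf D_{\rm bin}\le\big[1-(1-\tau/K)^K\big]\mathsf D_{\rm bin}\le\mathsf D_K\le\mathsf D_{\rm bin}.
$$

Since $\mathsf D_{\mathsf L_{\Phi_{\log}}}=2p(1-p)\mathsf D_1$, the case $K=1$ gives the statement in the introduction.

**Corollary 7.** *For $\Phi=\Phi_{\log}$,*

$$
2\rho\,\mathsf D_{\ell_\Phi}(\bar h)\le\mathsf D_{\mathsf L_\Phi}(h)\le2\max\{p,1-p\}\,\mathsf D_{\ell_\Phi}(\bar h).
$$

*Both constants are optimal for each non-atomic distribution.*

## 6. Bounds without noise

Theorem 5 leaves two possibilities when $\rho$ is small or zero. We can let the factor depend on $h$, as in the enhanced bounds of Mao et al. (2025), or we can weaken the target. The results of this section are proved in Appendix E.

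### 6.1 A hypothesis-dependent factor

Let $\rho(h)=\mathrm{FP}(\sigma(\bar h))=\mathrm{FN}(\sigma(\bar h))$. This number is always positive and at least $\rho$.

**Theorem 8 (Enhanced reverse bound).** *For every admissible $\Phi$, every distribution and every $h$,*

$$
\rho(h)\,\mathsf D_{\ell_\Phi}(\bar h)\le\mathsf D_{\mathsf L_\Phi}(h).
$$

*For $\Phi_{\log}$, the left side cannot be multiplied by any universal constant greater than one.*

### 6.2 Probability estimation and the zero-one loss

Put $\lambda_\Phi=\inf_t\{\psi(t)+\psi(-t)\}$. It is at least $\psi(0)>0$, and it equals $1$ for the three examples of Section 2.

**Theorem 9 (Pairwise Pinsker inequality).** *For every admissible $\Phi$, every distribution and every $h$,*

$$
\big(\mathbb E|\sigma(h)-\eta|\big)^2\le\frac2{\lambda_\Phi}\mathsf D_{\mathsf L_\Phi}(h)+\big(\mathbb E[\sigma(h)]-p\big)^2 .
$$

*For $\Phi_{\log}$, the constant $2$ is optimal.*

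The last term vanishes after centering. A single intercept thus turns a ranker into an estimator of class probabilities, with a guarantee that does not depend on the distribution.

**Corollary 10.** *The excess zero-one error of $\operatorname{sign}(\bar h)$ satisfies*

$$
\mathsf D_{0\text{-}1}(\bar h)\le\sqrt{8\,\mathsf D_{\mathsf L_\Phi}(h)/\lambda_\Phi}.
$$

*The exponent $1/2$ cannot be increased, even for deterministic labels and the best intercept.*

For the exponential loss, the bound of Gao and Zhou (2015) is $(8\,\mathsf D_{\mathsf L_\Phi})^{1/4}$ in our normalization. Centering achieves the square of that bound.

## 7. Discussion

**Two roles of noise.** Suppose that every classifier disagrees with the Bayes classifier with probability at most $c\,\mathsf D_{0\text{-}1}^{\alpha}$, where $\alpha\in[0,1)$. Mao et al. (2025, Section 5.1) show that $\mathsf D_{0\text{-}1}\le(c\,\mathsf D_\ell)^{1/(2-\alpha)}$ whenever the conditional regret of $\ell$ dominates the squared conditional zero-one regret. By Pinsker's inequality, this applies to twice the logistic loss. Corollary 7 then gives

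$$
\mathsf D_{0\text{-}1}(\bar h)\le\big(c\,\mathsf D_{\mathsf L_{\Phi_{\log}}}(h)/\rho\big)^{1/(2-\alpha)} .
$$

Fast rates therefore transfer to RankNet when little mass lies near $\eta=1/2$ and the classes overlap. Corollary 10 shows that the overlap cannot be dropped.

**The forward logistic bound.** Mao et al. (2025, Section 6.3) state a forward bound with factor $2\mathbb E\max\{\eta,1-\eta\}$. The conditional inequality from which they derive it fails as stated. At $\eta(x)=\eta(x')=1/2$ and $h(x)=-h(x')=t\ne0$, it would give $\frac12\log\cosh t\le\log\cosh(t/2)$.

Their integrated bound is nevertheless correct. It follows from Corollary 7, because $\max\{p,1-p\}\le\mathbb E\max\{\eta,1-\eta\}$ and restricting $\mathcal H$ can only decrease the conditional ranking regret.

**Scope of the optimality statements.** Optimality refers to all measurable hypotheses. A particular restricted set may allow better constants, and so may a non-Lipschitz loss (Appendix A). We have not determined the constants for lists with several positives and several negatives.

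## 8. Conclusion

For admissible margin functions, ranking regret controls classification regret once an intercept is fitted. For Lipschitz losses, the break-even error gives the exact constant. The same maximum principle determines the constant for the softmax loss. When the break-even error vanishes, this control is lost for the logistic loss, but class probabilities and labels can still be recovered at a square-root rate.

## Appendix A. Related work

Kotłowski et al. (2011) bounded the pairwise exponential and logistic regrets by class-balanced pointwise regrets. Their logistic inequality is the upper bound of Theorem 6 for $K=1$ and $p=1/2$. Agarwal (2014) bounded the misranking regret by the regret of any strongly proper loss. These results, like those of Mao et al. (2025), pass from classification to ranking.

In the other direction, Rudin and Schapire (2009) and Ertekin and Rudin (2011) related the minimizers of classification and ranking objectives. For proper losses with a logit link, the pairwise and pointwise Bayes scorers agree up to a constant (Menon and Williamson, 2016). Theorem 4 makes this agreement quantitative.

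The closest result is that of Gao and Zhou (2015) for the exponential loss. There, the factorization of the risk gives $\mathcal E_{\mathsf L_\Phi}(h)=\frac12(\inf_b\mathcal E_{\ell_\Phi}(h+b))^2$. This identity implies their square-root bound. It also gives Theorem 4 for that one loss, with the larger constant $2\mathbb E\sqrt{\eta(1-\eta)}$.

Narasimhan and Agarwal (2013) transfer misranking regret to classification and to squared-error probability estimation, at a square-root rate, by fitting a threshold or a monotone function. Composing their bounds with the square-root bounds for pairwise surrogates gives exponent $1/4$ for classification and $1/8$ for $L_1$ estimation. Section 6 gives $1/2$ for both. Pu et al. (2026) study transfers between the target metrics themselves. Ma and Collins (2018) compare binary and ranking NCE through consistency and asymptotic variance. Theorem 6 compares their regrets at every hypothesis.

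Functions satisfying $\psi(t)=e^t\psi(-t)$ are the balancing functions of Markov chain Monte Carlo (Zanella, 2020), written on a logarithmic scale. The weight $\min\{1,e^t\}$ in Theorem 2 is the Metropolis acceptance probability. Examining an extreme coordinate is the classical device of discrete maximum principles.

## Appendix B. Proofs of the tools

### B.1 Basic facts and proof of Lemma 1

The function $\psi$ is positive, continuous and non-decreasing, and $\psi(t)=e^t\psi(-t)$. It follows that

$$
\psi(t-z)\ge\min\{1,e^{-z}\}\psi(t)\ge\sigma(-z)\psi(t). \tag{3}
$$

For $z\le0$, the first inequality is monotonicity. For $z>0$, we have $\psi(t-z)=e^{t-z}\psi(z-t)\ge e^{t-z}\psi(-t)=e^{-z}\psi(t)$.

For $u,v\ge0$, define

$$
R(u,v;t)=u\Phi(t)+v\Phi(-t)-\inf_s\{u\Phi(s)+v\Phi(-s)\}.
$$

The infimum lies in $[0,(u+v)\Phi(0)]$. It is concave in $(u,v)$, hence continuous on the open quadrant. It is also upper semicontinuous, non-negative and zero on the boundary, hence continuous there. Thus $R$ is continuous. It is also convex and positively homogeneous in $(u,v)$.

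With primes denoting evaluation at an independent point $x'$,

$$
\mathsf D_{\ell_\Phi}(h)=\mathbb E\,R(\eta,1-\eta;h),\qquad
\mathsf D_{\mathsf L_\Phi}(h)=\mathbb E\,R\big(\eta(1-\eta'),\eta'(1-\eta);h-h'\big). \tag{4}
$$

We have $\partial_tR=v\psi(t)-u\psi(-t)=\psi(t)(v-ue^{-t})$. For $u,v>0$, this gives

$$
R(u,v;t)=\int_{\log(u/v)}^t\psi(s)(v-ue^{-s})\,ds. \tag{5}
$$

The integrand has the sign of $t-\log(u/v)$. Replacing $\psi$ by a smaller non-negative function therefore decreases the integral.

To see that the regrets in (4) are excess errors, let $h_n$ be the log-odds clipped to $[-n,n]$. Each score lies between $0$ and its optimal value in $[-\infty,\infty]$, and converges to that value. The same holds for the score difference of each pair with non-zero weight. The integrands in (4) are then at most $\Phi(0)$ and tend to zero, so both regrets tend to zero.

**Proof of Lemma 1.** For all $\phi$ and $c\in[0,1]$,

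$$
\max\{\mathrm{FP},\mathrm{FN}\}\ge c\,\mathrm{FP}+(1-c)\mathrm{FN}\ge\mathbb E\min\{c(1-\eta),(1-c)\eta\}.
$$

Choose $c$ with $\mu(\eta>c)\le p\le\mu(\eta\ge c)$. Set $\phi=1$ on $\{\eta>c\}$ and $\phi=0$ on $\{\eta<c\}$, and choose $\phi$ on $\{\eta=c\}$ so that $\mathbb E[\phi]=p$. If $\mu$ is non-atomic, an indicator suffices. Then $\mathrm{FP}=\mathrm{FN}$, and both inequalities are equalities.

The remaining bounds follow by taking $\phi\equiv p$, $\phi=1_{\eta>1/2}$ and $c=1/2$, respectively. ∎

### B.2 Proof of Theorem 2

Write $\mathsf D=\mathsf D_{\ell_\Phi}$ and $d=h-\theta$. The function $\mathsf D$ is convex, with partial derivatives

$$
g(x):=\frac{\partial\mathsf D}{\partial h(x)}=m(x)\big(1-e^{-d(x)}\big),\qquad m(x)=\mu(x)(1-\eta(x))\psi(h(x))>0 .
$$

Since $\Phi(-t)\to\infty$ as $t\to\infty$, an optimal intercept exists. The function $\mathsf D^\circ$ is finite and convex, hence continuous.

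Fix $M>0$ and $0<\kappa'<\kappa$. The function $G=F-\kappa'\mathsf D^\circ$ is continuous and invariant under adding constants. It attains its minimum on

$$
\Omega_M=\{h:\max d-\min d\le M\},
$$

because this set is compact modulo constants. Choose a minimizer $h$ with $\mathsf D(h)=\mathsf D^\circ(h)$. Then $\sum_xg(x)=0$. Convexity gives $\mathsf D(h+f+b)\ge\mathsf D(h)+\langle g,f\rangle$ for all $f\in\mathbb R^{\mathcal X}$ and $b\in\mathbb R$. Hence

$$
\mathsf D^\circ(h+f)\ge\mathsf D^\circ(h)+\langle g,f\rangle. \tag{6}
$$

Suppose that $d\not\equiv0$. Since $g$ has the sign of $d$ and sums to zero, $\max d>0>\min d$.

Put $d_j=z_j-\log(\alpha_j/\beta_j)$. Using $\psi(-t)=e^{-t}\psi(t)$, condition 1 becomes

$$
\frac{\partial F}{\partial h(x)}=\mu(x)(1-\eta(x))\sum_j\alpha_j\psi(h(x)-z_j)\big(1-e^{d_j-d(x)}\big). \tag{7}
$$

Also, since $\alpha_je^{d_j}=\beta_je^{z_j}$,

$$
\sum_j\alpha_j\min\{1,e^{-z_j}\}\big(1-e^{d_j-d(x)}\big)=A-Be^{-d(x)}. \tag{8}
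$$

*Case $A\ge B$.* Then $A\ge\kappa$. Let $x$ maximize $d$, so that $g(x)>0$. By condition 2, every term of (7) is non-negative. By (3) and (8),

$$
\frac{\partial F}{\partial h(x)}\ge m(x)\big(A-Be^{-d(x)}\big)\ge A\,g(x)>\kappa'g(x).
$$

Together with (6), this shows that lowering $h(x)$ slightly strictly decreases $G$.

*Case $B>A$.* Then $B\ge\kappa$. Let $x$ minimize $d$, so that $g(x)<0$. Every term of (7) is now non-positive, and

$$
\frac{\partial F}{\partial h(x)}\le m(x)\big(A-Be^{-d(x)}\big)\le B\,g(x)<\kappa'g(x).
$$

By (6), raising $h(x)$ slightly strictly decreases $G$.

Neither move increases $\max d-\min d$, so both cases contradict minimality. Therefore $h=\theta$, and $\min_{\Omega_M}G=F(\theta)\ge0$. Since $M$ and $\kappa'<\kappa$ were arbitrary, the theorem follows. ∎

### B.3 Proof of Lemma 3

We may assume $\kappa=\kappa(p,\rho)>0$ and $F(h)<\infty$. Let $\mathcal X_n=\{|h|\le n\}$, with $n$ large enough that this set has positive mass.

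Choose finitely valued measurable functions $\eta_n\colon\mathcal X_n\to(0,1)$ and $h_n\colon\mathcal X_n\to[-n,n]$ within $1/n$ of $\eta$ and $h$. Since $r$ is uniformly continuous on compact sets, we can also require that substituting them changes $r$ by at most $1/n$.

The law of $(\eta_n,h_n)$ under $\mu(\cdot\mid\mathcal X_n)$ defines a problem in the finite setting. Its parameters satisfy $p_n\to p$ and, by the formula in Lemma 1, $\rho_n\to\rho$. Its value $F_n$ satisfies $\limsup F_n\le F(h)$. If $b_n$ is its optimal intercept, the finite case gives

$$
\limsup_n\mathbb E\big[1_{\mathcal X_n}R(\eta_n,1-\eta_n;h_n+b_n)\big]\le F(h)/\kappa .
$$

Pass to a subsequence with $b_n\to b\in[-\infty,\infty]$. If $b=+\infty$, the integrand tends to infinity on $\{\eta<1\}$. If $b=-\infty$, it does so on $\{\eta>0\}$. Both sets have positive mass, so Fatou's lemma excludes these cases. Thus $b$ is finite, and Fatou's lemma gives $\mathsf D_{\ell_\Phi}(h+b)\le F(h)/\kappa$. ∎

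## Appendix C. Proofs for pairwise ranking

### C.1 Proof of Theorem 4

By (4) and Lemma 3, it suffices to treat the finite setting. There,

$$
\frac{\partial\mathsf D_{\mathsf L_\Phi}}{\partial h(x)}=2\mu(x)\sum_{x'}\mu(x')\big[\eta'(1-\eta)\psi(h-h')-(1-\eta')\eta\,\psi(h'-h)\big].
$$

Condition 1 of Theorem 2 holds with $\alpha_{x'}=2\mu(x')\eta'$, $\beta_{x'}=2\mu(x')(1-\eta')$ and $z_{x'}=h'$. Condition 2 holds because $z_{x'}-\log(\alpha_{x'}/\beta_{x'})=(h-\theta)(x')$.

Finally, $\min\{1,e^t\}\ge\sigma(t)$ gives $A\ge2\,\mathrm{FN}(\sigma(h))$ and $B\ge2\,\mathrm{FP}(\sigma(h))$. Hence condition 3 holds with $\kappa=2\rho$. The second statement follows from (1). ∎

### C.2 Proof of Theorem 5

As $\Phi$ is Lipschitz, $\Phi(-t)/t\to\sup\psi\in(0,\infty)$ when $t\to\infty$.

Suppose first that $\rho>0$. By Lemma 1, there is a set $S$ with $\mathrm{FP}(1_S)=\mathrm{FN}(1_S)=\rho$. Let $h=t$ on $S$ and $h=-t$ elsewhere. A pair has a negative margin only when it consists of a false positive and a false negative. Hence

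$$
\mathsf D_{\mathsf L_\Phi}(h)\le2\rho^2\Phi(-2t)+\Phi(0).
$$

For every $b$, convexity gives

$$
\mathsf D_{\ell_\Phi}(h+b)\ge\rho\Phi(-t-b)+\rho\Phi(-t+b)-\Phi(0)\ge2\rho\Phi(-t)-\Phi(0). \tag{9}
$$

As $t\to\infty$, the ratio has upper limit at most $2\rho$. By Theorem 4, it converges to $2\rho$.

If $\rho=0$, the labels are deterministic by Lemma 1. Choose $S_+\subset\{\eta=1\}$ and $S_-\subset\{\eta=0\}$, each of mass $\epsilon$. For $T>t>0$, let $h=-t$ on $S_+$ and $h=t$ on $S_-$. Let $h=T$ on the other positives and $h=-T$ on the other negatives. Then

$$
\mathsf D_{\mathsf L_\Phi}(h)=\mathcal E_{\mathsf L_\Phi}(h)\le2\epsilon^2\Phi(-2t)+\Phi(T-t),\qquad
\mathsf D^\circ_{\ell_\Phi}(h)\ge2\epsilon\Phi(-t). \tag{10}
$$

These two estimates hold for every admissible $\Phi$. Taking $t=\epsilon^{-3/2}$, $T=2t$ and $\epsilon\to0$ proves the claim. ∎

## Appendix D. Proof of Theorem 6

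Throughout this appendix, $\Phi=\Phi_{\log}$ and $q=\sigma(h)$.

**Lower bound.** The integrand of (2) equals $\sum_iw_i\log w_i-W\log W-\sum_iw_i\log\pi_i$. It is continuous and non-negative. After absorbing the factor $(K+1)Z$ into $\kappa$, Lemma 3 reduces the claim to the finite setting.

For $\mathbf x=(x_1,\dots,x_K)$, define

$$
z_{\mathbf x}=\log\sum_{j=1}^Ke^{h(x_j)},\qquad
\beta_{\mathbf x}=\frac1p\prod_{j=1}^K\mathcal D_-(x_j),\qquad
\alpha_{\mathbf x}=\beta_{\mathbf x}\sum_{j=1}^Ke^{\theta(x_j)} .
$$

The $K+1$ positions in (2) are symmetric. Setting $x_0=x$, we obtain

$$
\frac{\partial\mathsf D_K}{\partial h(x)}=\frac{\mu(x)}Z\,\mathbb E_{\mathbf x\sim\mu^K}\big[(W-w_0)\pi_0-w_0(1-\pi_0)\big].
$$

Here $\pi_0=\sigma(h(x)-z_{\mathbf x})$. With $\Pi=\prod_{j\ge1}(1-\eta(x_j))$, we have

$$
w_0=\eta(x)\Pi,\qquad W-w_0=(1-\eta(x))\,\Pi\sum_{j\ge1}e^{\theta(x_j)},\qquad \frac{\mu^K(\mathbf x)\Pi}{Z}=\beta_{\mathbf x}.
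$$

This proves condition 1 of Theorem 2. Condition 2 holds because $\sum_je^{h(x_j)}/\sum_je^{\theta(x_j)}$ is a weighted average of the numbers $e^{(h-\theta)(x_j)}$.

For condition 3, the union bound and $q\le e^h$ give

$$
\min\{1,e^{z_{\mathbf x}}\}\ge1-\prod_{j=1}^K(1-q(x_j)).
$$

Therefore

$$
B\ge\frac1p\Big[1-\Big(1-\frac{\mathrm{FP}(q)}{1-p}\Big)^K\Big].
$$

At the optimal intercept, $\mathbb E[q]=p$, so $\mathrm{FP}(q)=\mathrm{FN}(q)\ge\rho$. Theorem 2 now gives the lower bound.

**Upper bound.** We may assume $h=\bar h$ and $\mathsf D_{\ell_\Phi}(h)<\infty$. Put

$$
D_+=\mathbb E\Big[\eta\log\frac\eta q\Big],\qquad D_-=\mathbb E\Big[(1-\eta)\log\frac{1-\eta}{1-q}\Big].
$$

The integrands are at least $\eta-q$ and $q-\eta$, respectively, and their sum is the conditional logistic regret. Hence $D_\pm$ are finite and non-negative, with sum $\mathsf D_{\ell_\Phi}(h)$.

Define $\hat w_i$ and $\hat W$ like $w_i$ and $W$, with $q$ in place of $\eta$. Then $\pi_i=\hat w_i/\hat W$, and

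$$
\sum_iw_i\log\frac{w_i}{W\pi_i}=\sum_iw_i\log\frac{w_i}{\hat w_i}-W\log\frac W{\hat W}\le\sum_iw_i\log\frac{w_i}{\hat w_i}-W+\hat W .
$$

Since $\mathbb E[q]=p$, we have $\mathbb E[\hat W]=\mathbb E[W]$. By independence,

$$
\mathbb E\Big[w_i\log\frac{w_i}{\hat w_i}\Big]=(1-p)^KD_++Kp(1-p)^{K-1}D_- .
$$

Thus $\mathsf D_K(h)\le D_+/p+KD_-/(1-p)$, which implies the upper bound.

**Optimality of the lower constant.** For $\rho>0$, take the two-valued $h$ of Appendix C.2. The softmax loss is at most $\log(K+1)$, plus $2t$ on the event that $x_0\notin S$ and some negative lies in $S$. Hence

$$
\mathsf D_K(h)\le2t\,\frac\rho p\Big[1-\Big(1-\frac\rho{1-p}\Big)^K\Big]+\log(K+1).
$$

Divide by (9) and let $t\to\infty$.

For $\rho=0$, the softmax loss is at most the sum of the $K$ pairwise losses. Thus $\mathsf D_K\le K\mathcal E_{\mathsf L_\Phi}/(2p(1-p))$, and (10) shows that no positive constant works.

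**Optimality of the upper constant.** Constant hypotheses have error $\log(K+1)$, so $\mathsf D_K\ge\mathcal E_K-\log(K+1)$. Take $S\subset\{\eta>0\}$ of positive mass and $h=-t1_S$. Then

$$
\mathsf D_K(h)\ge t\,\mathcal D_+(S)\big(1-\mathcal D_-(S)^K\big)-\log(K+1),\qquad
\mathsf D^\circ_{\ell_\Phi}(h)\le tp\,\mathcal D_+(S)+\log2 .
$$

Letting $t\to\infty$ and then $\mu(S)\to0$ shows that the constant is at least $1/p$.

Next take $S\subset\{\eta<1\}$ of positive mass and $h=t1_S$. Then

$$
\mathsf D_K(h)\ge t\big(1-\mathcal D_+(S)\big)\big(1-(1-\mathcal D_-(S))^K\big)-\log(K+1),
$$

while $\mathsf D^\circ_{\ell_\Phi}(h)\le t(1-p)\mathcal D_-(S)+\log2$. The same limits show that the constant is at least $K/(1-p)$. ∎

## Appendix E. Proofs of the bounds without noise

### E.1 Proof of Theorem 8

We may assume $h=\bar h$. For $u,v>0$, (5) and (3) give

$$
\begin{aligned}
R(u,v;t-z)&=\int_{z+\log(u/v)}^t\psi(s-z)(v-ue^{z-s})\,ds\\
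&\ge\sigma(-z)\int_{z+\log(u/v)}^t\psi(s)(v-ue^{z-s})\,ds
=R\big(u\sigma(z),v\sigma(-z);t\big).
\end{aligned}
$$

By continuity, the inequality between the two values of $R$ holds for all $u,v\ge0$. Apply it in (4) with $z=h'$. Jensen's inequality in $x'$ and homogeneity give

$$
\begin{aligned}
\mathsf D_{\mathsf L_\Phi}(h)&\ge\mathbb E\,R\big(\eta(1-\eta')\sigma(h'),(1-\eta)\eta'\sigma(-h');h\big)\\
&\ge\mathbb E\,R\big(\eta\rho(h),(1-\eta)\rho(h);h\big)=\rho(h)\,\mathsf D_{\ell_\Phi}(h).
\end{aligned}
$$

For optimality, take two points of mass $1/2$, with $\eta=0,1$ and $\sigma(h)=\epsilon,1-\epsilon$, respectively. Then $h=\bar h$, and for the logistic loss

$$
\rho(h)=\frac\epsilon2,\qquad\mathsf D_{\ell_\Phi}(h)=-\log(1-\epsilon),\qquad
\mathsf D_{\mathsf L_\Phi}(h)=\frac12\log\Big(1+\frac{\epsilon^2}{(1-\epsilon)^2}\Big). \tag{11}
$$

The ratio of the two sides of the theorem tends to one as $\epsilon\to0$. ∎

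### E.2 Proofs of Theorem 9 and Corollary 10

Since $\psi(t)/\sigma(t)=\psi(t)+\psi(-t)\ge\lambda_\Phi$, (5) and continuity give $\mathsf D_{\mathsf L_\Phi}\ge\lambda_\Phi\mathsf D_{\mathsf L_{\Phi_{\log}}}$. It therefore suffices to treat the logistic loss.

Write $q=\sigma(h)$, and let $r$ be the pairwise integrand in (4). We claim that

$$
r\ge(q-\eta)(\eta'-q')\qquad\text{whenever } q>\eta\text{ and }q'<\eta'. \tag{12}
$$

By continuity, we may assume $\eta,\eta'\in(0,1)$. Fix $q'$ and vary $q\ge\eta$. We have

$$
\frac{\partial r}{\partial h}=\frac{q(1-\eta)\,\eta'(1-q')-\eta(1-q)\,q'(1-\eta')}{q(1-q')+q'(1-q)} .
$$

As $q(1-\eta)\ge q(1-q)\ge\eta(1-q)$, the numerator is at least $q(1-q)(\eta'-q')>0$. The denominator is at most one. Since $dq/dh=q(1-q)$, we get $\partial r/\partial q\ge\eta'-q'$. Integrating from $q=\eta$, where $r\ge0$, proves (12).

Let $a_+=\mathbb E(q-\eta)_+$ and $a_-=\mathbb E(\eta-q)_+$. Applying (12) to both orders of each pair gives $\mathsf D_{\mathsf L_{\Phi_{\log}}}(h)\ge2a_+a_-$. Therefore

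$$
(\mathbb E|q-\eta|)^2=4a_+a_-+(a_+-a_-)^2\le2\,\mathsf D_{\mathsf L_{\Phi_{\log}}}(h)+(\mathbb E[q]-p)^2 .
$$

In example (11), $\mathbb E|q-\eta|=\epsilon$ and $\mathbb E[q]=p$, so the constant $2$ is optimal. This proves Theorem 9.

Wherever $\operatorname{sign}(\bar h)$ differs from the Bayes classifier, $|2\eta-1|\le2|\sigma(\bar h)-\eta|$. Theorem 9 applied to $\bar h$ gives the bound in Corollary 10.

For the exponent, take $t=1$ and $T\to\infty$ in (10). The ranking regret is $O(\epsilon^2)$, whereas every shift of $h$ misclassifies $S_+$ or $S_-$ and has excess error at least $\epsilon$. ∎

## Appendix F. Generalization bound

Fix $h$ and draw $n$ examples independently of it. Let $\hat p$ be the fraction of positives. Let $\hat b\in[-\infty,\infty]$ solve $\frac1n\sum_i\sigma(h(x_i)+\hat b)=\hat p$. This is logistic regression on the intercept alone.

**Theorem 11.** *For every admissible $\Phi$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

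$$
\mathbb E\big|\sigma(h+\hat b)-\eta\big|\le\sqrt{\frac{2\,\mathsf D_{\mathsf L_\Phi}(h)}{\lambda_\Phi}+\frac{2\log(4/\delta)}n}\,.
$$

*The excess zero-one error of $\operatorname{sign}(h+\hat b)$ is at most twice this quantity.*

**Proof.** Put $\epsilon=\sqrt{\log(4/\delta)/(2n)}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $h(X)$ is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2n\epsilon^2}=\delta/2$.

Each function $t\mapsto\sigma(t+b)$ is a mixture of threshold indicators. On that event, its empirical and true means therefore differ by at most $\epsilon$, simultaneously for all $b$. Hoeffding's inequality gives $|\hat p-p|\le\epsilon$, except with probability at most $\delta/2$.

On both events, $|\mathbb E[\sigma(h+\hat b)]-p|\le2\epsilon$. Apply Theorem 9 to $h+\hat b$, taking a limit if $\hat b$ is infinite. The zero-one bound follows as in Corollary 10. ∎
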